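\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf An elementary derivation of exact confidence intervals\\[2pt]
for the Hurst parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract}: We give a short, self-contained proof of the non-asymptotic
confidence interval of Breton, Nourdin and Peccati for the Hurst parameter of a fractional
Brownian motion. It combines a Chernoff bound with the fact that the autocovariance of
fractional Gaussian noise has total variation at most $2$ on the nonnegative integers.

\medskip
\noindent{\bf Key words}: Chernoff bound; Exact confidence intervals; Fractional Brownian
motion; Hurst parameter; Total variation.

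\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 60G22; 60E15; 62F25.
\par}

\section{Introduction}

Consider a fractional Brownian motion $B=\{B_t:t\geq 0\}$, that is, a centered Gaussian
process with $B_0=0$ and
$$
E\big[(B_t-B_s)^2\big]=|t-s|^{2H}.
$$
All that is known about the Hurst parameter $H$ is that it lies in $(0,H^*]$, for a given
$H^*<1$. From the observations $B_{k/n}$, $k=0,\ldots,n+1$, one computes
\begin{equation}\label{Sn}
S_n=\sum_{k=0}^{n-1}\big(B_{\frac{k+2}n}-2B_{\frac{k+1}n}+B_{\frac kn}\big)^2 .
\end{equation}
Breton, Nourdin and Peccati \cite[Theorem 3.1]{BNP} used $S_n$ to build a confidence
interval for $H$ whose level is guaranteed at a fixed sample size. The purpose of this note
is to prove their theorem in a simpler way. As in \cite{BNP}, the task is to bound,
uniformly in $H$, the tails of
\begin{equation}\label{Zn}
Z_n=n^{2H-\frac12}S_n-(4-4^H)\sqrt n .
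\end{equation}

\smallskip

The proof in \cite{BNP} has two components. One is a concentration inequality of Nourdin
and Viens \cite{NV}, which rests on Malliavin calculus. The other is a bound on the sum of
the absolute covariances of the second differences appearing in (\ref{Sn}). It is obtained
by expanding these covariances in binomial series, estimating the series by logarithms, and
treating the first three lags separately. Breton and Coeurjolly \cite{BC} sharpened both
components. They refined the Malliavin argument, computed the sum of the absolute
correlations exactly as a function of $H$, and found its supremum to be $8/3$. In this way
they obtained better intervals, which do not require $H^*$. Kubilius and Melichov \cite{KM}
carried the method over to other Gaussian processes.

\smallskip

Our proof needs neither Malliavin calculus nor any information on the decay or the signs of
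the covariances of the second differences. The observation is that the sum of their absolute
values is controlled by the {\sl total variation} of the autocovariance $\gamma$ of the
{\sl first} differences. Although $\gamma$ is not summable when $H>\frac12$, it is monotone
from lag $1$ onwards for every $H$, so that its total variation can be read off from the
single number $\gamma(1)$. This shortcut, which we have not seen elsewhere, is the
contribution of the note. The remaining ingredients are known. The Malliavin inequality is
replaced by the classical Chernoff bound for weighted $\chi^2$ sums (compare Laurent and
Massart \cite[Lemma 1]{LM}). The sign and the monotonicity of $\gamma$ are standard facts
(see e.g.\ \cite{MRS} for finer properties). The use of absolute row sums, and the passage
from $Z_n$ to the interval, come from \cite{BNP}. All of these are proved below, and no
result from the references is used.

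\smallskip

Section \ref{S:conc} contains the Chernoff bound. The confidence interval is stated and
established in Section \ref{S:main}.

\section{A concentration inequality for sums of squares}\label{S:conc}

Let $X=(X_0,\ldots,X_{n-1})$ be a centered Gaussian vector with covariance matrix $R$, and
put
$$
Q(X)=\sum_{k=0}^{n-1}\big(X_k^2-R(k,k)\big).
$$

\begin{theorem}\label{conc}
Let $K,T>0$ be such that $\sum_l|R(k,l)|\leq K$ for every $k$, and
$\sum_kR(k,k)\leq T$. Then, for $0<z\leq T$,
$$
P\big(|Q(X)|>z\big)\leq 2\exp\Big(-\frac{z^2}{8KT}\Big).
$$
\end{theorem}

\noindent{\bf Proof.} The eigenvalues $\lambda_j\geq0$ of $R$ are at most $K$ (read
$Rv=\lambda_jv$ at a coordinate where $|v_k|$ is largest), and so
$\sum_j\lambda_j^2\leq KT$. Writing $X$ in an orthonormal basis of eigenvectors shows that
$Q(X)$ has the law of $\sum_j\lambda_j(N_j^2-1)$, with independent standard normal $N_j$.
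For $|u|\leq\frac14$,
$$
\log E\big[e^{u(N_j^2-1)}\big]=-u-\frac12\log(1-2u)=\int_0^u\frac{2s}{1-2s}\,ds\leq 2u^2 .
$$
Take $t=z/(4KT)$, so that $t\lambda_j\leq\frac14$ for all $j$. For either sign, Markov's
inequality gives
$$
P\big(\pm Q(X)>z\big)\leq e^{-tz}\prod_jE\big[e^{\pm t\lambda_j(N_j^2-1)}\big]
\leq e^{-tz+2t^2KT}=e^{-z^2/(8KT)} .
$$
Adding the two bounds ends the proof.\qed

\section{Main result}\label{S:main}

From now on $B$, $H\in(0,H^*]$, $S_n$ and $Z_n$ are as in the Introduction.

\begin{theorem}\label{main}
Let $n\geq2$ and $0<a<(4-4^{H^*})\sqrt n$. Write
$$
\varepsilon=\frac{a}{(4-4^{H^*})\sqrt n}\qquad\text{and}\qquad
g_n(x)=x-\frac{\log(4-4^x)}{2\log n},\quad x\in(0,1).
$$
Then the random interval
$$
I(n)=\left[\frac12-\frac{\log S_n}{2\log n}+\frac{\log(1-\varepsilon)}{2\log n}\,,\
\frac12-\frac{\log S_n}{2\log n}+\frac{\log(1+\varepsilon)}{2\log n}\right]
$$
satisfies
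\begin{equation}\label{level}
P\big(g_n(H)\in I(n)\big)\ \geq\ \left[1-2\exp\Big(-\frac{a^2}{192}\Big)\right]_+
\ \geq\ \left[1-2\exp\left(-\frac{a^2}{71\big(\frac a{\sqrt n}+3\big)}\right)\right]_+ ,
\end{equation}
where $[x]_+=\max(x,0)$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The last member of (\ref{level}) is the level $\varphi(a)$ of
\cite[Theorem 3.1]{BNP}. The second inequality holds simply because $192<71\times3$.
\item The statement in \cite{BNP} formally allows $n=1$. In that case $g_n$ and $I(n)$ are
undefined and $\varphi(a)=0$, so nothing is lost by taking $n\geq2$.
\item Since $g_n$ is increasing, $\{x\in(0,1):g_n(x)\in I(n)\}$ is a confidence interval
for $H$ itself, with the same level.
\end{enumerate}
\end{remark}

\noindent{\bf Proof of Theorem \ref{main}.} The normalized increments
$\xi_k=n^H\big(B_{\frac{k+1}n}-B_{\frac kn}\big)$ satisfy $E(\xi_k\xi_l)=\gamma(k-l)$,
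where $\gamma$ is the continuous even function
$$
\gamma(x)=\frac12\big(|x+1|^{2H}-2|x|^{2H}+|x-1|^{2H}\big).
$$
In particular, $\gamma(0)=1$ and $\gamma(1)=\frac124^H-1\in(-\frac12,1)$. If
$H\geq\frac12$, then $x^{2H}$ is convex on $(0,\infty)$ and its derivative is concave,
whence $\gamma\geq0\geq\gamma'$ on $(1,\infty)$. If $H<\frac12$, then $x^{2H}$ is concave
and its derivative is convex, whence $\gamma\leq0\leq\gamma'$ on $(1,\infty)$. Either way,
on $[1,\infty)$ the function $\gamma$ moves monotonically towards $0$ without crossing it.
Therefore
\begin{equation}\label{TV}
\sum_{r\geq0}|\gamma(r)-\gamma(r+1)|\leq 1-\gamma(1)+|\gamma(1)|\leq2 .
\end{equation}

Now set $X_k=\xi_{k+1}-\xi_k$ for $k=0,\ldots,n-1$. With $r=k-l$, the covariance matrix of
$X$ is
$$
R(k,l)=\big(\gamma(r)-\gamma(r+1)\big)+\big(\gamma(r)-\gamma(r-1)\big).
$$
Hence $R(k,k)=4-4^H\leq3$ and $Q(X)=\sqrt n\,Z_n$. By the triangle inequality, the evenness
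of $\gamma$ and (\ref{TV}),
\begin{equation}\label{rows}
\sum_l|R(k,l)|\leq2\sum_{r\in\mathbb Z}|\gamma(r)-\gamma(r+1)|
=4\sum_{r\geq0}|\gamma(r)-\gamma(r+1)|\leq8 .
\end{equation}
Theorem \ref{conc}, with $K=8$, $T=3n$ and $z=a\sqrt n<3n$, thus yields
$$
P\big(|Z_n|>a\big)\leq2\exp\Big(-\frac{a^2}{192}\Big).
$$

Finally, suppose that $|Z_n|\leq a$. Since $H\leq H^*$,
$$
S_n\,n^{2g_n(H)-1}=\frac{n^{2H-1}S_n}{4-4^H}=1+\frac{Z_n}{(4-4^H)\sqrt n}
\in[1-\varepsilon,1+\varepsilon],
$$
and taking logarithms gives $g_n(H)\in I(n)$.\qed

\begin{remark}
The constant $8$ in (\ref{rows}) takes the place of the constant $17.75$ in \cite{BNP}. Its
value is not new: it also follows from the bound $\frac83(4-4^H)$ given by the exact
computation in \cite{BC}. It is the best constant that is independent of $H$ and $n$.
Indeed, as $H\to0$, the entries of $R$ at lags $0$, $\pm1$, $\pm2$ tend to $3$, $-2$,
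$\frac12$, and $3+2\times2+2\times\frac12=8$.
\end{remark}

\end{document}
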